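# A Short Proof of the Near-Cubic Bound for Minimum Cuts with One Edge Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Aissi, Mahjoub and Ravi (ESA 2017) state that any particular optimal solution of the global minimum cut problem with one edge budget can be found with high probability in $O(n^3\log^4 n\log\log n)$ time. We give a short proof, using a different algorithm that runs in $O(n^3\log^3 n)$ time. For non-negative integer costs and a positive optimal value, it lists all optimal cuts with high probability, each specified by at most four edges of a spanning tree. When the optimal value is zero there may be exponentially many optimal cuts, and it returns one of them.

The algorithm combines the two costs into one and uses random contraction to group the edges of a spanning tree into paths, which it then searches. Each trial succeeds with constant probability, so recursive contraction is not needed. The proof also avoids an incorrect probability estimate in the original analysis.

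**Keywords and phrases** minimum cut, budget constraint, random contraction, tree packing, Monge matrix

## 1 Introduction

A budget constraint is one of the simplest ways to bring a second criterion into a cut problem. Consider a simple undirected graph $G=(V,E)$ on $n$ nodes with $m$ edges, two edge costs $c^1,c^2:E\to\mathbb Z_{\ge0}$, and an integer budget $b\ge 0$. A *cut* is a nonempty proper subset $X$ of $V$, and $\delta(X)$ is the set of edges leaving it. For any edge cost $c$ we abbreviate $\sum_{e\in\delta(X)}c(e)$ to $c(X)$. A cut is *feasible* if $c^1(X)\le b$. It is *optimal* if it minimizes $c^2$ among feasible cuts.

When counting or listing, we identify a cut with its complement. Arithmetic operations and random draws have unit cost.

### 1.1 Previous Work

**Budgeted cuts.** Armon and Zwick [4] reduce the problem to listing the cuts within twice the minimum for a combined cost. With the recursive contraction algorithm of Karger and Stein [14], this takes $\tilde O(n^4)$ time. Aissi, Mahjoub and Ravi [2, Theorem 1] state the bound $O(n^3\log^4 n\log\log n)$. Their algorithm switches between two sampling rules and is then embedded in the Karger–Stein recursion. A later variant by Beideman, Chandrasekaran and Xu [5] has success probability $\Omega(n^{-4})$ for one budget.

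The analysis in [2] has a gap. One of its rules samples each edge $q\ge10$ times, each time with probability $3c^1(e)/(b(n-1))$. Lemma 5 of [2] asserts that a fixed optimal cut is hit with probability at most $3/(n-1)$. On a path with $n\ge5$, $c^1=c^2\equiv1$ and $b=1$, this rule applies and every edge is an optimal cut. That edge is hit with probability $1-(1-\frac3{n-1})^q>\frac3{n-1}$. The exponent 3 in [2] is derived from this lemma. We use no result of that paper.

**Near-minimum cuts.** Let $\lambda>0$ be the minimum cut value for a single cost. Cong and Xu [9] recently proved a conjecture of Henzinger and Williamson [11], one case of which is that $O(n^3)$ cuts have cost strictly below $2\lambda$. Their proof uses splitting off, tree packing and an induction on sequences of terminals. Cong and Tian [8], building on Huang, Obscura Acosta and Yingchareonthawornchai [12], reduce connectivity interdiction to listing these cuts, which they do in $\tilde O(n^4m)$ deterministic time.

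**Searching a spanning tree.** Karger [13] finds small cuts by sampling a spanning tree that they cross few times. Mukhopadhyay and Nanongkai [15], and Gawrychowski, Mozes and Weimann [10], search the cuts crossing two tree edges by exploiting monotonicity, or the Monge property, along tree paths.

### 1.2 Our contributions

We prove the main theorem of [2], with a smaller running time.

▶ **Theorem 1.** *There is a randomized algorithm for the global minimum cut problem with one edge budget that runs in $O(n^3\log^3 n)$ time and has the following guarantees. If the optimal value is positive, then with probability $1-O(n^{-2})$ it lists exactly the optimal cuts. If the optimal value is zero, it returns an optimal cut. If no cut is feasible, it says so.*

A listed cut is specified by the at most four edges in which it crosses one of $O(\log n)$ stored spanning trees, and may be listed more than once.

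The zero case is not singled out in [2], but it has to be. If $c^1=c^2\equiv0$, then all $2^{n-1}-1$ cuts are optimal, and no list of polynomial length can contain each with high probability.

Theorem 1 follows from a statement about a single cost.

▶ **Theorem 2.** *A graph with non-negative edge weights and minimum cut value $\lambda>0$ has $O(n^3)$ cuts of weight strictly below $2\lambda$. With probability $1-O(n^{-2})$, all of them can be listed in the above form in $O(n^3\log^3n)$ time.*

With constant probability, such a cut crosses a suitable random tree at most four times. Trying all sets of four tree edges would take $n^4$ steps. We save a factor of $n$ by observing that one run of random contraction partitions the tree edges into classes, each lying on a path, so that two of the four edges share a class with probability at least $1/5$. We guess the other two edges and find this pair by matrix searching.

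The probabilistic analysis consists of this observation, Markov's inequality and independent repetition. It needs no switching between costs, product of survival probabilities, recursion on contracted graphs or tail bound on the running time. Unlike the algorithm of [2], ours uses three standard subroutines besides random contraction. They are stated below.

The count in Theorem 2 is a special case of [9]. Since it is part of the difficulty of Theorem 1, we prove it directly, by an argument that needs neither splitting off nor induction.

## 2 Global minimum cuts with a single edge budget

We use submodularity of the cut function and the following standard results. All edge weights $w$ are non-negative.

**Pendant pairs** [16, 18]. In $O(n^2)$ time one can find distinct nodes $s,t$ such that $\{t\}$ is a minimum cut among those separating $s$ from $t$. Repeatedly merging such pairs gives a global minimum cut in $O(n^3)$ time.

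**Tree packing** [17, 7]. If the minimum cut value is $\lambda>0$, there is a fractional packing of spanning trees, with capacities $w$, of value at least $\lambda/2$. For fixed $\varepsilon>0$, a packing within a factor $1-\varepsilon$ of the maximum can be computed, and a tree drawn from it in proportion to its coefficient, in $\tilde O(m)$ time. Taking $\varepsilon=1/9$ gives a random spanning tree $T$ with

$$\mathbb E\,|T\cap\delta(X)|\le \frac{9\,w(X)}{4\lambda}\qquad\text{for every cut }X.\tag{1}$$

**Matrix searching** [1]. A matrix is *Monge* if $M_{ij}+M_{i'j'}\le M_{ij'}+M_{i'j}$ whenever $i<i'$ and $j<j'$. Given constant-time access to the entries, all row minima of an $r\times s$ Monge matrix can be found in $O(r+s)$ time.

### 2.1 From two costs to one

Put $B=b+1$. For a feasible cut $X$, let
$$\rho(X)=\frac{c^2(X)}{B-c^1(X)}.$$
This ratio is adapted from [12], and the strict factor two below has a counterpart in [8]. Lowering a parameter while merging pendant pairs is an idea from parametric minimum cuts [3].

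▶ **Lemma 3.** *In $O(n^3)$ time one can detect infeasibility or find a feasible cut $Y$ minimizing $\rho$. Let $\mu=\rho(Y)$. If the optimal value is zero, then $Y$ is optimal. Otherwise $w=c^2+\mu c^1$ has minimum cut value $\lambda=\mu B>0$, and every optimal cut $X$ has $w(X)<2\lambda$.*

**Proof.** For $\nu\ge0$, the inequality
$$c^2(X)+\nu c^1(X)\ge\nu B\tag{2}$$
always holds when $X$ is infeasible. When $X$ is feasible, it is equivalent to $\rho(X)\ge\nu$.

Start with a minimum cut $Y$ for $c^1$. If it is infeasible, so is the instance. Otherwise repeat the following until one supernode remains. Replace $Y$ by a cut of least $\rho$ among $Y$ and the feasible single supernodes. Then find a pendant pair $s,t$ for $c^2+\nu c^1$, where $\nu=\rho(Y)$, and merge it.

The cut $\{t\}$ satisfies (2), and hence so does every cut destroyed by the merge. Every cut is eventually destroyed, and $\rho(Y)$ never increases. Thus the final $Y$ minimizes $\rho$.

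The optimal value is zero exactly when $\mu=0$, and then $c^2(Y)=0$. Otherwise, (2) holds with $\nu=\mu$ for every cut, with equality for $Y$, so $\lambda=\mu B$. An optimal cut $X$ satisfies $c^2(X)\le c^2(Y)\le\lambda$ and $\mu c^1(X)\le\mu b<\lambda$. ◀

From now on we work with a single weight $w$ of minimum cut value $\lambda>0$. We call a cut *light* if its weight is strictly below $2\lambda$.

### 2.2 The contraction algorithm

We regard a spanning tree $T$ as a set of edges. For $f\in E$, let $P_f$ be the path in $T$ between the ends of $f$. Every nonempty $S\subseteq T$ determines a cut $X_S$, unique up to complement, with $T\cap\delta(X_S)=S$. An edge $f$ lies in $\delta(X_S)$ exactly when $|P_f\cap S|$ is odd.

---

**Algorithm 1** One trial for listing light cuts.

**Input:** a graph $G$ with weights $w$ and minimum cut value $\lambda>0$

**Output:** a list of light cuts

1. Draw a spanning tree $T$ satisfying (1).
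2. List every light cut $X_S$ with $S\subseteq T$ and $1\le|S|\le3$.
3. Run random contraction on a copy of $G$ until one supernode remains. At each step, choose an edge $f$ of $G$ joining distinct supernodes with probability proportional to $w(f)$, and contract it. Give the label $f$ to all edges of $P_f$ that are still unlabelled.
4. For every pair $D\subseteq T$, list all light cuts $X_{D\cup\{g,h\}}$ in which $g,h$ are distinct edges of $T\setminus D$ with the same label.

---

The contracted edges form a spanning tree, so every edge of $T$ receives a label. A *class* is the set of edges with a given label. The classes partition $T$, and each lies on a path of $T$.

▶ **Proposition 4.** *Algorithm 1 lists any fixed light cut with probability at least $1/50$.*

**Proof.** Let $X$ be light and put $S=T\cap\delta(X)$. By (1), $\mathbb E|S|<9/2$, so Markov's inequality gives $|S|\le4$ with probability at least $1/10$. If $|S|\le3$, Step 2 lists $X$. Now fix a tree with $|S|=4$.

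Let $U$ consist of the edges $f$ for which $P_f$ meets $S$. Let $p$ be the total weight of those with $|P_f\cap S|=1$, and let $p'$ be the weight of the rest of $U$. Then
$$p\le w(X)<2\lambda,\qquad p+4p'\ge\sum_{e\in S}w(X_{\{e\}})\ge4\lambda,$$
so $4p'>p$.

Until an edge of $U$ is contracted, every supernode lies within one component of $T-S$, and all of $U$ remains available. The first contracted edge $f\in U$ is therefore distributed on $U$ in proportion to $w$. With probability $p'/(p+p')>1/5$, its path contains at least two edges of $S$. Both receive the label $f$, and Step 4 lists $X$. ◀

We next implement Step 4. Number the nodes in a preorder of $T$. A cut crossing at most four tree edges, and its complement, are unions of $O(1)$ intervals. We compute two-dimensional prefix sums of the weighted adjacency matrix in $O(n^2)$ time, after which the weight of any such cut is available in constant time. The same holds for $c^1$ and $c^2$. The numbering also tells in constant time on which side of a tree edge a node lies.

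▶ **Lemma 5.** *For a fixed pair $D$, Step 4 can be carried out in $O(n\log^2n+k\log n)$ time, where $k$ is the number of cuts listed for $D$.*

**Proof.** Fix a class, and let $g_1,\dots,g_q$ be its edges outside $D$, in path order. Deleting them splits $T$ into components $L_0,\dots,L_q$, where $g_a$ joins $L_{a-1}$ to $L_a$. For $i<j$, the cut determined by $D\cup\{g_i,g_j\}$ is
$$Y_{ij}=X_D\,\triangle\,(L_i\cup\dots\cup L_{j-1}).$$

Repeated halving of $\{1,\dots,q\}$ partitions the pairs $i<j$ into products $I\times J$ of intervals, with $I$ preceding $J$ and $\sum(|I|+|J|)=O(q\log n)$. At most two components $L_a$ contain an edge of $D$. For each of them, split all the intervals between $a$ and $a+1$. This at most triples the sum.

Consider a resulting product $I\times J$. The components $L_a$ with $a,a+1\in I$ together form a subtree without edges of $D$, so they lie on one side of $X_D$. Hence, as $i$ runs through $I$, the set $Y_{ij}$ only grows or only shrinks. The same is true for $j\in J$, and the two indices affect disjoint sets of nodes.

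Reverse the order of $I$ or $J$ if necessary, so that $Y_{ij}$ grows with both indices. For $i<i'$ and $j<j'$ in these orders,
$$Y_{ij'}\cap Y_{i'j}=Y_{ij},\qquad Y_{ij'}\cup Y_{i'j}=Y_{i'j'}.$$
By submodularity, the matrix $(w(Y_{ij}))_{i\in I,\,j\in J}$ is Monge.

To list its $k'$ entries below $2\lambda$, compute the row minima and discard the rows whose minimum is at least $2\lambda$. If there is only one column, report the remaining entries. Otherwise halve the columns and repeat on each half with the remaining rows.

At each depth the column sets are disjoint, and each row retained by a call contains a desired entry among that call's columns. The total time is thus $O((|I|+|J|+k')\log n)$. Summing over all products and classes proves the lemma, since the classes have $n-1$ edges in total. ◀

### 2.3 The number of listed cuts

Fix any spanning tree $T$. Let $\mathcal L$ be the family of four-element sets $S\subseteq T$ for which $X_S$ is light.

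▶ **Proposition 6.** $|\mathcal L|=O(n^3)$.

We show that, with $O(n^3)$ exceptions, each of the four edges can be moved in both directions along the tree while the cut stays light. Combining such moves would produce four light cuts that violate the next lemma, a four-set analogue of the familiar triple inequality for cuts.

▶ **Lemma 7.** *Let $X_1,\dots,X_4$ be cuts. Suppose that for each $i$, some node belongs to $X_i$ only, and some node belongs to all of them except $X_i$. Then $\sum_i w(X_i)\ge8\lambda$.*

**Proof.** Group the nodes by their membership vectors in $\{0,1\}^4$. The eight groups whose vectors have odd sum are nonempty, so their cut weights add up to at least $8\lambda$. An edge counted once in this sum crosses some $X_i$. An edge counted twice joins two distinct odd vectors, so it crosses at least two of the $X_i$. ◀

Let $S\in\mathcal F\subseteq\mathcal L$, let $e\in S$, and let $x$ be an end of $e$. We say that $S$ *slides at $(e,x)$ in $\mathcal F$* if there is an edge $e'\in T\setminus S$ such that

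- $S-e+e'\in\mathcal F$, and
- the component $Z$ of $T-e-e'$ lying between $e$ and $e'$ contains $x$ and no end of an edge of $S-e$.

The slide changes the cut $X_S$ into $X_S\triangle Z$. We call $S$ *free in $\mathcal F$* if it slides in $\mathcal F$ at all eight pairs $(e,x)$.

▶ **Lemma 8.** *In every family $\mathcal F\subseteq\mathcal L$, all but $O(n^3)$ members are free in $\mathcal F$.*

**Proof.** Charge each failure of a set $S$ to slide at a pair $(e,x)$ to the triple $R=S-e$. Fix $R$ and put $\Lambda=\{e:R+e\in\mathcal F\}$. Contract the edges of $T$ outside $R\cup\Lambda$, and let $\ell$ be the number of leaves of the resulting tree.

For $e\in\Lambda$, the set $R+e$ slides at $(e,x)$ whenever the supernode containing $x$ has degree two and both of its edges are in $\Lambda$. The degrees other than two add up to at most $\ell+3(\ell-2)$. Supernodes of degree two incident to $R$ account for at most six further failures. Thus $R$ is charged at most $4\ell\le4n$ times. It suffices to show that only $O(n^2)$ triples have $\ell\ge23$.

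For such a triple, there are twenty leaves attached by edges of $\Lambda$. They are disjoint node sets $Z_1,\dots,Z_{20}$, and each cut $X_R\triangle Z_a$ is light. Suppose an edge crosses $h$ of the sets $Z_a$, so that $h\le2$. If it lies outside $\delta(X_R)$, it crosses $h$ of the cuts $X_R\triangle Z_a$. Otherwise it crosses $20-h\ge16+h$ of them. Therefore
$$40\lambda>\sum_a w(X_R\triangle Z_a)\ge16\,w(X_R)+\sum_a w(Z_a)\ge16\,w(X_R)+20\lambda,$$
and $w(X_R)<5\lambda/4$.

By (1) and Markov's inequality, a cut of weight below $5\lambda/4$ crosses a newly drawn random tree at most twice with probability at least $1/16$. Each tree has only $\binom n2$ cuts crossing it at most twice. Hence at most $16\binom n2$ cuts have weight below $5\lambda/4$. Distinct triples give distinct cuts, so the lemma follows. ◀

**Proof of Proposition 6.** Let $\mathcal F$ consist of the sets that are free in $\mathcal L$. By Lemma 8, applied to $\mathcal L$ and to $\mathcal F$, it is enough to show that no set is free in $\mathcal F$.

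Suppose that $S=\{e_1,e_2,e_3,e_4\}$ is free in $\mathcal F$. Write $X=X_S$ and $e_i=u_iv_i$, with $u_i\in X$ and $v_i\notin X$. The eight ends are distinct because $S$ is free.

*We claim that for all $i\ne j$ there is a light cut $X^{ij}$ that differs from $X$, among these eight nodes, exactly at $u_i$ and $v_j$.*

Since $T$ has no cycle, either $u_i,u_j$ or $v_i,v_j$ lie in different components of $T-S$. We may assume the latter, as complementing $X$ and exchanging $i$ with $j$ interchanges the two cases.

Slide $S$ at $(e_i,u_i)$ in $\mathcal F$, across a component $Z$. The resulting set is free in $\mathcal L$ and contains $e_j$. Slide it at $(e_j,v_j)$ in $\mathcal L$, across a component $Z'$. The cut $X^{ij}=X\triangle Z\triangle Z'$ is light.

Of the eight ends, $Z$ contains only $u_i$. Of the six ends of $S-e_i$, the set $Z'$ contains only $v_j$. If the subtree $Z'$ also contained an end of $e_i$, then $v_j$ would be connected in $T-S$ to $u_i$ or to $v_i$. The first is impossible because $X$ separates $u_i$ from $v_j$, and the second was excluded above. This proves the claim.

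Among the four cuts $X^{12},X^{21},X^{34},X^{43}$, the cut $X^{ij}$ is the only one containing $v_j$ and the only one missing $u_i$. By Lemma 7 their weights add up to at least $8\lambda$. This is impossible, since all four are light. ◀

### 2.4 Proofs of the theorems

**Proof of Theorem 2.** Computing $\lambda$ and carrying out Steps 1–3 of Algorithm 1 take $O(n^3)$ time. Step 4 lists each member of $\mathcal L$ at most six times, once for each choice of $D$. By Lemma 5 and Proposition 6, a trial therefore takes $O(n^3\log^2n)$ time and lists $O(n^3)$ cuts.

By Proposition 4, the expected length of the list is at least $1/50$ times the number of light cuts. Hence there are $O(n^3)$ light cuts. After $\lceil250\ln n\rceil$ independent trials, a given light cut has been missed with probability at most $n^{-5}$. A union bound completes the proof. ◀

**Proof of Theorem 1.** Lemma 3 deals with infeasible instances and those of optimal value zero. In the remaining case it gives weights for which every optimal cut is light. Apply Theorem 2, evaluate $c^1$ and $c^2$ on each listed cut in constant time, and keep the feasible cuts of least $c^2$-cost. ◀

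We also recover the counting bound stated in [2, Corollary 7], with the necessary positivity assumption.

▶ **Corollary 9.** *An instance with one edge budget and positive optimal value has $O(n^3)$ optimal cuts. This bound is tight.*

**Proof.** The upper bound follows from Lemma 3 and Theorem 2. For tightness we adapt the parallel-path example of [11]. Join two nodes by three internally disjoint paths of $h\ge2$ edges each. Give the edges of two paths the costs $(c^1,c^2)=(0,1)$, give those of the third the costs $(1,0)$, and set $b=1$.

A feasible cut that crosses the third path does so once, and must then cross both other paths. A cut that avoids the third path crosses another path at least twice. The optimal value is therefore 2. Each of the $h^3$ choices of one edge per path attains it, and $n=3h-1$. ◀

## 3 Conclusion

A single budget with positive optimum leads to cuts strictly below twice the minimum. These can be listed in near-cubic time by using random contraction to group the edges of a tree. By Corollary 9, the running time for listing all optimal cuts is best possible up to logarithmic factors. We leave open whether one optimal cut can be found in $O(n^{3-\varepsilon})$ time for some $\varepsilon>0$, and whether the method gives $\tilde O(n^{2k-1})$ time for $k-1$ budgets.
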